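\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{The Price of Tracking Arbitrary Targets in Time-Varying Unbalanced Networks without Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much dynamic regret is lost when a centralized learner that sees entire cost functions is replaced by a time-varying unbalanced network whose nodes see two function values per round. Let $\Phi(u)$ be the worst regret of any given centralized learner when the minimizers follow the trajectory $u$. We construct a distributed zeroth-order algorithm whose regret on the average cost is $\mathcal{O}(\Pi\log^4T)(1+\Phi(u))$ for every $u$. Here $\Pi=\min\{\sqrt m(\tau+m),\tau+m^3\}$, where $m$ is the dimension and $\tau$ the latency of the network. The costs need only be convex and Lipschitz, and the minimizers may move quickly. Lower bounds show that, up to logarithms, the worst-case price is exactly $m^{3/2}$ when $\tau\le m$ and exactly $\tau$ when $\tau\ge m^3$. In the latter regime it is independent of the dimension and equals the price paid with subgradients. As an application, oscillating targets of unknown frequencies are tracked with polylogarithmic regret, although their path variation is linear in the horizon. The results concern information; the algorithm is not computationally efficient.
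\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed online optimization, a group of nodes follows the minimizer of a sum of changing local costs. Links may be directed and intermittent, and often a node can only evaluate its cost. Xiong, Li, You and Wu \cite{XLYW} treated these difficulties together. With two function values per round, they reported dynamic regret of order $(1+\mathcal{C}_T)\sqrt T$, where $\mathcal{C}_T$ is the path variation of the minimizers. Their subgradient method has a bound of the same order, from which they concluded that the zeroth-order oracle does little harm. They also asked for tighter bounds, for methods that follow quickly moving targets, and for methods insensitive to the dimension $m$.

The cost of the oracle is well understood when the regret is of order $\sqrt T$ or more. Two values give an unbiased estimate of a smoothed gradient \cite{ADX}, and the resulting factor $\sqrt m$ is optimal \cite{Duchi,Shamir}. This approach yields dynamic regret of order $\sqrt{T(1+\mathcal{C}_T)}$ \cite{Yang,He}. Delayed and networked bandit feedback have been studied in the same regime \cite{RAR,QZC}. Dynamical models of the target can replace $\mathcal{C}_T$ by a smaller quantity, but the bounds of \cite{HW,SJ} use gradients and retain the factor $\sqrt T$.

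However, better informed learners can be much faster. Full information gives regret linear in the path variation \cite{Yang}. When the costs share a minimizer, subgradients give regret $\mathcal{O}(m\log T)$ \cite{Gollapudi}, recently improved to the optimal $\mathcal{O}(\sqrt m)$ \cite{Sakaue1,Gupta,Sakaue2}. Such results use the fact that an exact subgradient defines a halfspace containing the minimizer. A random gradient estimate lacks this property. A comparison of two $\sqrt T$ bounds therefore does not tell us what is lost by giving up subgradients.

In this work we compare the network with \emph{every} centralized full-information learner, on \emph{every} trajectory. Table~\ref{tab} places the result among earlier ones. Our contributions are the following.
\begin{enumerate}
\item[(1)] We prove a simulation theorem (Theorem~\ref{th:sim}). On any network of latency $\tau$, two values per round suffice to match any such learner, trajectory by trajectory, up to logarithms and the factor
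\begin{equation}\label{price}
\Pi=\min\{\sqrt m\,(\tau+m),\ \tau+m^3\}.
\end{equation}
\item[(2)] We show that no factor depending on $\tau$ and $m$ can be smaller than $\max\{\tau,m^{3/2}\}$, up to logarithms (Theorem~\ref{th:low}). Thus the oracle alone costs $m^{3/2}$, rather than the familiar $\sqrt m$. When $\tau\ge m^3$, it adds only logarithms to the worst-case cost of the network.
\item[(3)] For every class of trajectories, we determine the minimax regret through metric entropy, up to factors polynomial in $\tau$, $m$ and $\log T$. Targets generated by an unknown linear system, such as the sinusoids simulated in \cite{XLYW}, have polylogarithmic regret.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Dynamic Regret Bounds for Lipschitz Convex Costs (Dimension and Network Factors Omitted)}\label{tab}
\begin{tabular}{lllll}
\toprule
References & Network & Feedback & Minimizers & Bound\\
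\midrule
\cite{XLYW} & time-varying, unbalanced & two values & slowly moving & $(1+\mathcal{C}_T)\sqrt T$\\
\cite{Yang,He} & one node & two values & slowly moving & $\sqrt{T(1+\mathcal{C}_T)}$\\
\cite{HW,SJ} & one node; fixed, balanced & gradient & dynamical model & $\sqrt T$ or more\\
\cite{Gupta,Sakaue2} & one node & subgradient & constant & $1$\\
This work & time-varying, unbalanced & two values & arbitrary $u$ & $(1+\Phi(u))\log^4T$\\
\bottomrule
\end{tabular}
\end{table}

Section~II states the problem and Section~III builds the algorithm. Section~IV contains the upper and lower bounds, Section~V gives examples, and Section~VI concludes. The longer proofs are in the appendices.

{\bf Notations.} We write $[T]=\{1,\dots,T\}$, $\delta=1/(4T)$ and $\Lambda=\ln(4T)$. Norms are Euclidean and $\mathbb{B}^m$ is the unit ball. For real $x$, we write $x_+$ and $x_-$ for its positive and negative parts, and $[x]_y$ for its projection onto $[-y,y]$. The symbol $\E_qX$ is the mean of a function $X$ under a distribution $q$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

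\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory}

The nodes are labelled $1,\dots,n$. At the end of round $t$ they send messages along the edges of a digraph $\mathcal{G}_t$. The graphs are fixed in advance and are unknown to the nodes.

\begin{assumption}\label{as:graph}
The union of any $B$ consecutive digraphs is strongly connected.
\end{assumption}

Suppose each node obtains a number in $[-1,1]$ in round $t$. The network has \emph{latency} $\tau\ge1$ if, by the start of round $t+\tau$, all nodes can hold one and the same number within $\delta^2$ of the average.

\begin{lemma}\label{le:flood}
Under Assumption~\ref{as:graph}, the network has latency $\tau=nB$.
\end{lemma}

\textit{Proof:} Let nodes forward the labelled numbers that they know. The set of nodes knowing a given number grows in every window of $B$ rounds, until it is $[n]$. \done

A message then contains at most $n\tau$ labelled scalars. With the column-stochastic weights of \cite{XLYW}, one may instead run push-sum \cite{NO} followed by max-consensus. This needs no labels but has a larger latency. Theorems~\ref{th:main} and~\ref{th:sim} hold for either choice.

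\subsection{Problem Formulation}

In round $t\in[T]$, node $i$ makes a decision $x_{i,t}\in\Omega$. It then selects two points of $\Omega$ and learns the values of its cost $f_{i,t}$ at them. The costs are fixed in advance. The nodes know $\Omega,n,\tau,T$ and share a random seed.

\begin{assumption}\label{as:cost}
The set $\Omega$ is closed and convex, and $r\mathbb{B}^m\subseteq\Omega\subseteq\mathbb{B}^m$ for some $r>0$. Each $f_{i,t}$ is convex and $1$-Lipschitz on $\Omega$.
\end{assumption}

Radius $R$ and Lipschitz constant $G$ reduce to this case by scaling, which multiplies regrets by $GR$. Put $F_t=\sum_if_{i,t}$ and $F_t^\star=\min_\Omega F_t$. The \emph{dynamic regret} of node $j$ and the \emph{misfit} of a trajectory $u\in\Omega^T$ are
\[
\mathcal{R}_j(T)=\E\sum_{t=1}^T\big(F_t(x_{j,t})-F_t^\star\big),\qquad
\Delta(u)=\sum_{t=1}^T\big(F_t(u_t)-F_t^\star\big).
\]
Thus $\Delta(u)=0$ for every sequence of minimizers.

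Our benchmark is a \emph{reference learner}. This is a single agent that chooses $\hat x_t\in\Omega$ and is then shown an entire convex $1$-Lipschitz function $f_t$. Its \emph{profile} is
\begin{equation}\label{profile}
\Phi(u)=\sup\Big\{\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u_t)\big):\ u_t\in\arg\min_\Omega f_t\text{ for all }t\Big\}.
\end{equation}
The supremum is over cost sequences, whose minimizers need not be unique. We take the reference learner to be deterministic, since replacing a random decision by its mean cannot increase the expected cost. Our objective is to bound $\mathcal{R}_j(T)/n$ by a small multiple of $1+\Phi(u)$ whenever $\Delta(u)=0$.

\section{Algorithm Development}

Every node runs the same computation. It maintains distributions for the position of the target and updates them by scoring candidate positions.

\emph{Aggregators.} Let $\X$ be the set of functions $X:\Omega\to\mathbb{R}$ that vanish somewhere and satisfy, for some $h,h'\in\mathbb{B}^m$,
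\begin{equation}\label{class}
|X(v)-X(v')|\le|\ip h{v-v'}|+|\ip{h'}{v-v'}|+\|v-v'\|/m\qquad(v,v'\in\Omega).
\end{equation}
These functions are bounded by $6$. The set $\X$ is compact in the uniform norm and closed under composition with $1$-Lipschitz maps fixing zero.

Call $\Gamma:\Omega^T\to[1,\infty]$, not identically infinite, a \emph{complexity} if
\begin{equation}\label{complexity}
\E\sup_u\Big\{\sum_{t=1}^T\big(\epsilon_t\beta_tX_t(u_t)-\beta_t^2|X_t(u_t)|\big)-\Gamma(u)\Big\}\le0
\end{equation}
for independent uniform signs $\epsilon_t$ and all pairs $(\beta_t,X_t)\in[0,1]\times\X$ depending on $\epsilon_1,\dots,\epsilon_{t-1}$. Lemma~\ref{le:comp} will turn every profile into a complexity.

A \emph{move} $\omega$ is a list of four pairs $(\beta_i,X_i)\in[0,1]\times\X$; shorter lists are padded with zeros. Its score is $\ell_\omega=\sum_i\beta_iX_i$ and its premium is $p_\omega=\sum_i\beta_i^2|X_i|$. An \emph{aggregator} is a deterministic rule that maps $\omega_1,\dots,\omega_{t-1}$ to a finitely supported distribution $q_t$ on $\Omega$, so that for all sequences of moves and all $u$,
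\begin{equation}\label{agg}
\sum_{t=1}^T\ell_{\omega_t}(u_t)\le\sum_{t=1}^T\E_{q_t}[\ell_{\omega_t}+p_{\omega_t}]+40\,\Gamma(u).
\end{equation}

We use $\tau$ \emph{slow} aggregators, one for each residue of $t$ modulo $\tau$. Each receives the zero move outside its own rounds. The one responsible for round $t$ supplies the distribution $q_t$ on which the decision is based. We also use one \emph{fast} aggregator, which receives a move for every round. Its output $q_t'$ uses all observations before round $t$, and so becomes available only after the decision has been made.

\emph{The probe.} Fix a round and omit its index. Let $\bar x$ be the mean of $q$, and put $w=\bar x-v$ for $v\in\Omega$. Lemma~\ref{le:lewis} provides a symmetric matrix $S$ with
\begin{equation}\label{lewis}
\delta I\preceq S\preceq3I,\qquad \E_q\|S^{-1}w\|\le m,\qquad \E_q\frac{ww^{\rm T}}{\|S^{-1}w\|}=S^2-\delta S.
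\end{equation}
Such ratios are defined as zero at $w=0$. Put $L=2\sqrt\Lambda$. Let $\mathcal{T}=\{2,1,\frac12,\dots\}$, ending with the first element that is at most $\delta^2$, and let $J=|\mathcal{T}|\le C\Lambda$.

From the common seed, the nodes draw independently a uniform threshold $\theta\in\mathcal{T}$, a uniform $\zeta\in\mathbb{B}^m$, and standard Gaussian vectors $Z,Z'$. They set
\begin{equation}\label{probe}
A=\Big(S^2+\frac{\theta^2}{L^2}I\Big)^{1/2},\quad x=(1-\delta)\bar x+\frac{r\delta}2\zeta,\quad e=\frac{AZ}{\|AZ\|},\quad\mu=\frac{r\delta^3}{2m}.
\end{equation}
Each node decides $x$ and queries $x$ and $x+\mu e$. Both points lie in $(1-\delta)\Omega+\delta r\mathbb{B}^m\subseteq\Omega$. Let $D$ be the agreed average of the quotients $(f_i(x+\mu e)-f_i(x))/\mu$. The observation is
\begin{equation}\label{obs}
o=\psi(\|AZ\|D),\qquad\psi(y)=[y]_{2\theta}-[y]_\theta.
\end{equation}

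\emph{The scores.} We use either of two tunings,
\[
\text{I: }\ \lambda=1,\ b=0,\ \Theta=C_1\Lambda m^{3/2};\qquad
\text{II: }\ \lambda=m^{-1/2},\ b=\tfrac12,\ \Theta=C_1\Lambda m^3.
\]
They correspond to the two terms of (\ref{price}), and we take the better one. In both, $\kappa=c_0\lambda/m$ and $W=C_0\lambda L\sqrt m$. The absolute constants $c_0\le1$, $C_0$ and $C_1$ are fixed, in this order, in Appendix~C.

Define the following functions of $v$:
\[
\nu=\|A^{-1}w\|,\qquad\eta=\ip Z{A^{-1}w},\qquad\eta'=\ip{Z'}{A^{-1}w},\qquad\tilde z=\ip{\tilde g}w.
\]
Here $\tilde g$ solves the concave program
\begin{equation}\label{recenter}
\max_{\|A\gamma\|\le\theta}\ \E_{q'}\int_0^{\ip\gamma w}\Big(1-b\Big[\frac y{\kappa\theta\nu}\Big]_1\Big)dy.
\end{equation}
The score of the round is $Y=Y_1+Y_2+Y_3$, where
\begin{equation}\label{scores}
Y_1=o\eta-\tfrac14|o\eta|,\qquad Y_2=\tfrac14|o\eta'|,\qquad Y_3=-b\,o\,[\eta]_{L\nu}\Big[\frac{\tilde z}{\kappa\theta\nu}\Big]_1.
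\end{equation}
All three are replaced by zero if $\max\{\|Z\|,\|Z'\|\}>\sqrt m+L$.

Finally, let $(\beta,X)$ attain the \emph{mismatch} between the slow and fast distributions,
\begin{equation}\label{mismatch}
M=\max_{\beta\in[0,1],\,X\in\X}\Big\{\beta\big(\E_{q'}X-\E_qX\big)-\beta^2\big(\E_{q'}|X|+\E_q|X|\big)\Big\}\ge0.
\end{equation}
The slow aggregator receives the pair $(\beta,X)$. The fast aggregator receives
\begin{equation}\label{fast}
\big(\kappa,\,Y_i/(\kappa\Theta)\big)\quad(i=1,2,3),\qquad\big(\beta,\,-WX/\Theta\big).
\end{equation}
All nodes break ties in the same way. Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Two-Speed Zeroth-Order Tracking (at node $i$)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\tau$ slow aggregators and one fast aggregator for a complexity $\Gamma$.
\For{$t=1,\dots,T$}
\If{$t>\tau$}
\State For round $t-\tau$, read $D$ and $q'$, and compute (\ref{obs})--(\ref{mismatch}).
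\State Give that round's moves to its slow aggregator and to the fast aggregator.
\EndIf
\State Read $q_t$, form (\ref{probe}), and decide $x_{i,t}=x_t$.
\State Query $f_{i,t}$ at $x_t$ and $x_t+\mu e_t$, and start averaging the difference quotient.
\State Exchange messages for all averages in progress.
\EndFor
\end{algorithmic}
\end{algorithm}

The design relates to earlier methods as follows.
\begin{enumerate}
\item[(a)] With a subgradient $g$, fast rates come from scores of the form $\ip gw-c|\ip gw|$; see \cite{Sakaue2}. Our substitute for the absolute value is $|o\eta|-|o\eta'|$. The unqueried direction $Z'$ cancels the part of $|o\eta|$ that is pure noise. The matrix $S$ is a regularized Lewis ellipsoid \cite{Lewis}.
\item[(b)] Interleaving $\tau$ learners \cite{WO} would by itself multiply the cost of the oracle by $\tau$. Here only the fast aggregator receives the noisy scores. The slow ones learn from their disagreement with it. The term $Y_3$ compensates for the difference between the two means.
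\item[(c)] The aggregator uses relaxations \cite{RSS} and offset Rademacher processes \cite{RS,FRS}. Describing a trajectory by a learner's mistakes follows \cite{BPS}. Scale-sensitive characterizations of realizable online regression appear in \cite{Attias}, and a multiscale covering method for constant targets, due to Dewasurendra, is described in \cite{Gupta}.
\end{enumerate}

\section{Convergence Analysis}

\subsection{Preliminary results}

\begin{lemma}\label{le:agg}
Every complexity admits an aggregator satisfying (\ref{agg}) that has finitely many possible outputs.
\end{lemma}

\textit{Proof:} See Appendix A. \done

The next lemma uses a reference learner to compress trajectories. The cost depends on the number of directions to be reconstructed in each round.

\begin{lemma}\label{le:code}
Fix a reference learner, an integer $d\ge1$ and $\varepsilon\ge\delta$. There are a probability distribution on a finite set of words and a decoder with the following property. Given a word and linear maps $H_1,\dots,H_t:\mathbb{R}^m\to\mathbb{R}^d$ of norm at most one, the decoder outputs $y_t\in\mathbb{R}^d$. For all $H_1,\dots,H_T$ and all $u\in\Omega^T$, some word of probability at least $\exp(-1-Cd\Lambda\Phi(u)/\varepsilon)$ gives $\|y_t-H_tu_t\|\le\varepsilon$ for every $t$.
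\end{lemma}

\begin{lemma}\label{le:comp}
Let $k_T=\lceil\log_2(2T)\rceil$. For a suitable $C$, the following functions are complexities.
\begin{enumerate}
\item[(a)] $C\Lambda^2(1+\Phi(u))$, for the profile $\Phi$ of any reference learner.
\item[(b)] $C(1+\sum_{k=1}^{k_T}2^{-k}I_k(u))$, if it is finite for some $u$. Here $\pi_k$ is any discrete measure of mass at most one on $(\mathbb{R}^m)^T$, and
\[
I_k(u)=\inf\{\ln(1/\pi_k(v)):\ \textstyle\max_t\|u_t-v_t\|\le2^{-k}\}.
\]
\end{enumerate}
\end{lemma}

\textit{Proof of Lemmas \ref{le:code} and \ref{le:comp}:} See Appendix B. \done

The last two lemmas concern a single round. Write $f_t=F_t/n$ and $f_t^\star=F_t^\star/n$. Let $\E_t$ be the expectation given the randomness of the rounds before $t$, which determines $q_t$, $q_t'$ and $M_t$.

\begin{lemma}\label{le:lewis}
For every finitely supported $q$ on $\Omega$, some symmetric $S$ satisfies (\ref{lewis}).
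\end{lemma}

\begin{lemma}\label{le:round}
Under Assumption~\ref{as:cost} and either tuning, (\ref{fast}) is a valid move. The score $Y$ of round $t$ satisfies, for every $v\in\Omega$,
\begin{align}
J\,\E_tY(v)&\ge c\,\E_t[f_t(x_t)-f_t^\star]-C\big(f_t(v)-f_t^\star\big)-CJLm\delta,\label{truth}\\
\E_t\E_{q_t'}\Big[Y+\kappa\sum_{i=1}^3|Y_i|\Big]&\le WM_t+CLm\delta.\label{bulk}
\end{align}
\end{lemma}

\textit{Proof of Lemmas \ref{le:lewis} and \ref{le:round}:} See Appendix C. \done

Thus a minimizer gains score whenever the network incurs regret. A typical candidate gains essentially nothing, even after the premium is added, unless the two distributions disagree.

\subsection{Dynamic Regret Analysis}

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:cost} holds and the network has latency $\tau$. For every complexity $\Gamma$, Algorithm~\ref{alg} satisfies, for all nodes $j$ and all $u\in\Omega^T$,
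\[
\mathcal{R}_j(T)\le C\Delta(u)+Cn\,\Pi\Lambda^2\,\Gamma(u).
\]
\end{theorem}

\textit{Proof:} See Appendix D. \done

Combining Theorem~\ref{th:main} with Lemmas~\ref{le:flood} and~\ref{le:comp}(a) gives our main result.

\begin{theorem}[Simulation]\label{th:sim}
Suppose Assumptions~\ref{as:graph}--\ref{as:cost} hold, and let $\tau$ be $nB$ or any other latency of the network. For every reference learner, with profile $\Phi$, there is a distributed algorithm using two function values per node and round such that
\[
\mathcal{R}_j(T)\le C\Delta(u)+Cn\min\{\sqrt m(\tau+m),\,\tau+m^3\}\,\ln^4(4T)\,\big(1+\Phi(u)\big)
\]
for all nodes $j$ and all $u\in\Omega^T$.
\end{theorem}

\begin{remark}
The coefficient of $\Delta(u)$ is absolute, so errors in the model of the target are not amplified by the network or the dimension. The bound contains no measure of unbalancedness. Charging the cost at the second query point instead of the first changes the regret by at most $nT\mu\le n$.
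\end{remark}

We next show that the latency and the factor $m^{3/2}$ are both unavoidable.

\begin{theorem}[Lower bounds]\label{th:low}
Let $\Omega=\mathbb{B}^m$ and $\tau=nB$. In each case below there are a graph sequence satisfying Assumption~\ref{as:graph}, a node $j$ and a reference learner with the following property. Every distributed algorithm obeys the stated bound for some costs satisfying Assumption~\ref{as:cost} and some $u$ with $\Delta(u)=0$.
\begin{enumerate}
\item[(a)] If $n\ge2$ and $T$ is a multiple of $B\lceil n/2\rceil$, then $\mathcal{R}_j(T)\ge c\,n\tau(1+\Phi(u))$. This holds even if nodes see their entire local costs.
\item[(b)] If $n\le2$ and $m$ is large enough, then for some $T\le m^3$ depending only on $m$, $\mathcal{R}_j(T)\ge c\,nm^{3/2}(1+\Phi(u))$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix E. \done

As a function of $\tau$ and $m$, the factor $\Pi$ is therefore optimal up to logarithms when $\tau\le m$ or $\tau\ge m^3$. Between these ranges a gap of at most $\mathcal{O}(\sqrt m)$ remains.

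\subsection{Discussion}

Suppose that nodes receive subgradients of norm at most one. Let them decide $x_t=\bar x_t$ and compute the average subgradient $g_t$ by flooding. With $z=\ip{g_t}w$, give the slow aggregator the pair $(\frac13,\frac23(z-\frac12|z|))$. No fast aggregator is needed.

\begin{theorem}\label{th:grad}
Under Assumptions~\ref{as:graph}--\ref{as:cost} and with $\tau=nB$, this algorithm satisfies $\mathcal{R}_j(T)\le3\Delta(u)+360\,n\tau\Gamma(u)$ for all $u$.
\end{theorem}

\textit{Proof:} Since $\E_{q_t}z=0$, the score plus the premium has nonpositive mean. Adding (\ref{agg}) over the aggregators gives $\sum_t(z_t-\frac12|z_t|)\le180\tau\Gamma(u)$, where $z_t=\ip{g_t}{x_t-u_t}\ge f_t(x_t)-f_t(u_t)$. Each summand is at least $\frac12(f_t(x_t)-f_t^\star)-\frac32(f_t(u_t)-f_t^\star)$. \done

By Theorems~\ref{th:low}(a) and~\ref{th:grad}, the worst-case price with subgradients is $\tau$ up to logarithms. For $\tau\ge m^3$, two function values attain the same price. For one node, Theorems~\ref{th:low}(b) and~\ref{th:grad} show that the factor $m^{3/2}$ already separates two values from one subgradient.

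We can also identify which targets can be tracked. For nonempty $\U\subseteq\Omega^T$, let $\mathcal{N}(\U,\varepsilon)$ be its covering number in the metric $\max_t\|u_t-v_t\|$ on $(\mathbb{R}^m)^T$, and put
\[
\mathcal{E}(\U)=1+\max_{1\le k\le k_T}2^{-k}\ln\mathcal{N}(\U,2^{-k}).
\]
Let $\mathcal{R}^\star(\U)$ be the minimax value of $\max_j\mathcal{R}_j(T)/n$ over costs that have a sequence of minimizers in $\U$.

\begin{corollary}\label{co:ent}
On every network of latency $\tau$, and for every nonempty $\U$,
\[
c\,\mathcal{E}(\U)/(m\Lambda)\le1+\mathcal{R}^\star(\U)\le C\,\Pi\Lambda^3\mathcal{E}(\U).
\]
\end{corollary}

\textit{Proof:} For the upper bound, use Theorem~\ref{th:main} and Lemma~\ref{le:comp}(b), with $\pi_k$ uniform on a minimal cover. For the lower bound, take a distributed algorithm with $\mathcal{R}_1(T)\le nV$ on these costs. A reference learner can simulate it with $f_{i,t}=f_t$ and play the mean decision of node $1$. Its profile is at most $V$ on $\U$. Lemma~\ref{le:code} with $H_t=I$ then gives $\ln\mathcal{N}(\U,\varepsilon)\le1+Cm\Lambda V/\varepsilon$. \done

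\section{Examples}

\subsection{Example I: A Library of Trajectories}

Let $\U$ be finite, and let $\U_t$ contain its members that minimize all costs before round $t$. Let the reference learner play the mean of $u_t$ over $\U_t$, or $0$ if $\U_t$ is empty. By Jensen's inequality, its regret in round $t$ is at most
\[
2(1-|\U_{t+1}|/|\U_t|)\le2\ln(|\U_t|/|\U_{t+1}|).
\]
Hence $\Phi\le2\ln|\U|$ on $\U$. This learner must test every candidate for optimality. Theorem~\ref{th:sim} reproduces its guarantee, up to the factor $C\Pi\Lambda^4$, from two local function values per round.

\subsection{Example II: Quickly Moving Targets}

Suppose that $u_t=s_t+y_t\in\Omega$, where
\begin{equation}\label{exo}
\|s_t\|\le1,\qquad s_t=\sum_{l=1}^da_ls_{t-l}\ \ (t>d),\qquad\sum_{t<T}\|y_{t+1}-y_t\|\le\mathcal{C}
\end{equation}
for some real $a_1,\dots,a_d$. By the Cayley--Hamilton theorem, the output of any autonomous linear system of order $d$ obeys such a recurrence.

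\begin{corollary}\label{co:exo}
There is one algorithm, which knows none of $d$, $a_l$ and $\mathcal{C}$, such that for every $u$ of the form (\ref{exo}),
\[
\mathcal{R}_j(T)\le C\Delta(u)+Cn\,\Pi\,m\ln^4(4mT)\,(1+d+\mathcal{C}).
\]
\end{corollary}

\textit{Proof:} Fix $\varepsilon=2^{-k}\ge\delta$. Round each coordinate of $s_t$ down to a grid of mesh $\varepsilon/(2\sqrt m)$. The result is determined by the signs of $Q\le17m^{3/2}T^2$ polynomials of degree at most $T$ in the $d(m+1)$ variables $a_l,s_1,\dots,s_d$. By Warren's bound, in the form given in \cite{GJ}, there are at most $(8eTQ)^{d(m+1)}$ sign patterns. Spread mass $2^{-d-1}$ uniformly over the rounded sequences.

Next cut $y$ into pieces, starting a new piece whenever $y_t$ is more than $\varepsilon/4$ from the first value of the current one. There are $l\le1+4\mathcal{C}/\varepsilon$ pieces. Describe each by its starting time and a point of an $\varepsilon/4$-net of $2\mathbb{B}^m$. There are at most $e^{Clm\Lambda}$ such descriptions; spread mass $2^{-l}$ over them.

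Adding the two approximations, with product weights, gives a measure $\pi_k$ with $I_k(u)\le Cm\ln(4mT)(1+d+2^k\mathcal{C})$. Apply Lemma~\ref{le:comp}(b) and Theorem~\ref{th:main}. \done

The three sinusoidal targets simulated in \cite{XLYW} satisfy (\ref{exo}), after scaling, with $d=6$ and $\mathcal{C}=0$. Their path variation is linear in $T$, so bounds in terms of $\mathcal{C}_T$ are vacuous for them. Corollary~\ref{co:exo} gives regret $\mathcal{O}(\log^4T)$, with no knowledge or separation of the frequencies. The case $d=0$ covers slowly moving minimizers.

\section{Conclusions}

A time-varying unbalanced network with two function values per node can match every centralized full-information learner on every trajectory of minimizers, up to the factor $\Pi$ and logarithms. The worst-case price is $m^{3/2}$ at low latency and $\tau$ at high latency. Three questions remain. We have not determined the price for $m<\tau<m^3$. The lower bound $m^{3/2}$ is proved for at most two nodes, and many nodes probing different directions might reduce it. Finally, our aggregator is defined by backward induction, and efficient versions for classes such as (\ref{exo}) would be valuable.

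\section*{Appendix A}

\textit{Proof of Lemma~\ref{le:agg}.}
By compactness, there is a finite set $\mathcal{W}$ of moves that approximates the score and premium of every move uniformly within $1/T$. We prove (\ref{agg}) for moves in $\mathcal{W}$ with the constant $36$. Rounding arbitrary moves to $\mathcal{W}$ then costs at most $3\le3\Gamma(u)$.

Let $V$ be a real function on $\{u:\Gamma(u)<\infty\}$ that is bounded above. In round $t$, read a function on $\Omega$ as a function of $u_t$. Put $\bar\ell_\omega=\ell_\omega+p_\omega/2$, and define $U_T(V)=\sup V$ and
\[
U_{t-1}(V)=\max_{\omega,\omega'\in\mathcal{W}}\E_\epsilon\,U_t\Big(V+\epsilon(\bar\ell_\omega-\bar\ell_{\omega'})-\tfrac12(p_\omega+p_{\omega'})\Big),
\]
where $\epsilon$ is a uniform sign. By induction, each $U_t$ is monotone and convex, and commutes with adding constants.

Let $\omega,\omega'$ be independent, with any common law on $\mathcal{W}$. These three properties give
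\[
\E\,U_t(V+\ell_\omega)-\max_{v\in\Omega}\E(\ell_{\omega'}+p_{\omega'})(v)\le\E\,U_t(V+\ell_\omega-\ell_{\omega'}-p_{\omega'}).
\]
The increment on the right equals $\bar\ell_\omega-\bar\ell_{\omega'}-\frac12(p_\omega+p_{\omega'})$. Since $\omega$ and $\omega'$ are exchangeable, the right side is at most $U_{t-1}(V)$.

Apply the minimax theorem to the laws on $\mathcal{W}$ and the convex hull of the compact set $\{((\ell_\omega+p_\omega)(v))_{\omega\in\mathcal{W}}:v\in\Omega\}$. It gives a finitely supported $q$ such that
\[
U_t(V+\ell_\omega)\le U_{t-1}(V)+\E_q[\ell_\omega+p_\omega]\qquad\text{for all }\omega\in\mathcal{W}.
\]
The aggregator outputs this $q$ for $V(u)=-36\Gamma(u)+\sum_{s<t}\ell_{\omega_s}(u_s)$. After telescoping, it remains to show that $U_0(-36\Gamma)\le0$.

Unroll the recursion along the maximizing moves. Then $U_0(-36\Gamma)$ is the expected supremum of $-36\Gamma$ plus eight sums of the form
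\[
\sum_t\Big(\pm\epsilon_t\beta_t\big(X_t+\tfrac12\beta_t|X_t|\big)-\tfrac12\beta_t^2|X_t|\Big),
\]
where $(\beta_t,X_t)$ depends on the earlier signs. Put $\beta_t'=\beta_t/3$ and $X_t'=\pm\frac23(X_t+\frac12\beta_t|X_t|)$. Then $X_t'\in\X$ and $|X_t'|\le|X_t|$. Each sum is thus at most $\frac92\sum_t(\epsilon_t\beta_t'X_t'-\beta_t'^2|X_t'|)$. Eight applications of (\ref{complexity}) finish the proof. \done

\section*{Appendix B}

\textit{Proof of Lemma~\ref{le:code}.}
The alphabet consists of $0$ and an $\varepsilon/4$-net of $\{y\in\mathbb{R}^d:\varepsilon\le\|y\|\le2\}$ with at most $(1+16/\varepsilon)^d$ points. A word has $T$ independent letters. Each letter is $0$ with probability $1-1/(2T)$ and is otherwise uniform on the net. (If $\varepsilon>2$, only the zero word is needed.)

The decoder runs the reference learner. On reading the letter $\xi_t$, it outputs $y_t=H_t\hat x_t-\xi_t$. It shows the learner the zero function if $\xi_t=0$, and otherwise the convex $1$-Lipschitz function
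\[
f_t(x)=\big(\ip{\xi_t/\|\xi_t\|}{H_t(x-\hat x_t)}+\varepsilon/2\big)_+.
\]

Given $u$, choose the letters successively. Take $\xi_t=0$ if $\|H_t(\hat x_t-u_t)\|<\varepsilon$. Otherwise take a net point within $\varepsilon/4$ of $H_t(\hat x_t-u_t)$. In both cases $\|y_t-H_tu_t\|\le\varepsilon$. In the second case,
\[
\ip{\xi_t/\|\xi_t\|}{H_t(\hat x_t-u_t)}\ge\|\xi_t\|-\varepsilon/4\ge\varepsilon/2,
\]
so $f_t(u_t)=0$ and $f_t(\hat x_t)=\varepsilon/2$. Hence $u$ minimizes every function shown. By (\ref{profile}), at most $2\Phi(u)/\varepsilon$ letters are nonzero. Each of them has probability at least $e^{-Cd\Lambda}$, and the zero letters together have probability at least $e^{-1}$. \done

\textit{Proof of Lemma~\ref{le:comp}.}
Fix $(\beta_t,X_t)$ as in (\ref{complexity}), and put $\varepsilon_k=6\cdot2^{-k}$. Call a sequence \emph{predictable} if its $t$-th term depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. For $1\le k\le k_T$, we first construct a countable family of predictable real sequences, with fixed weights of total mass at most one. For every $u$ and all signs, it will contain a member $y^k$ of weight at least $e^{-I_k(u)}$ with
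\begin{equation}\label{cover}
|y_t^k-X_t(u_t)|\le\varepsilon_k\qquad(t\in[T]).
\end{equation}

In case (b), project each atom $v$ of $\pi_k$ onto $\Omega^T$ and use $X_t(v_t)$. This works because $X_t$ is $3$-Lipschitz.

In case (a), let $h_t,h_t'$ be vectors for which $X_t$ satisfies (\ref{class}). Apply Lemma~\ref{le:code} three times: to $\ip{h_t}\cdot$ and $\ip{h_t'}\cdot$ with accuracy $2^{-k}$, and to the identity with accuracy $m2^{-k}$. Give a triple of words the product weight. For each triple, choose $v_t\in\Omega$ that agrees with the three outputs to these accuracies, or take $v_t=0$ if no such point exists. Use the sequence $X_t(v_t)$. By (\ref{class}), the triple that encodes $u$ satisfies (\ref{cover}), with $I_k(u)=3+C\Lambda2^k\Phi(u)$. Notice that $m$ cancels in the cost of the third word.

In both cases, set $y^0=0$ with weight one, and $I_0=0$. Put $\tilde y_t^k=y_t^k-[y_t^k]_{\varepsilon_k}$. By (\ref{cover}), this number lies between $0$ and $X_t(u_t)$, within $2\varepsilon_k$ of the latter. Therefore $d_t^k=\tilde y_t^k-\tilde y_t^{k-1}$ satisfies $|d_t^k|\le\min\{|X_t(u_t)|,4\varepsilon_k\}$. Summing two geometric series gives $\sum_k(d_t^k)^2/\varepsilon_k\le16|X_t(u_t)|$. The sum in (\ref{complexity}) is consequently at most
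\[
2T\varepsilon_{k_T}+\sum_{k=1}^{k_T}G_k,\qquad G_k=\sum_t\Big(\epsilon_t\beta_td_t^k-\frac{(\beta_td_t^k)^2}{16\varepsilon_k}\Big).
\]

For a fixed pair of members at levels $k$ and $k-1$, the sequence $\beta_td_t^k$ is predictable. The inequality $\cosh x\le e^{x^2/2}$ then gives $\E\exp(G_k/(8\varepsilon_k))\le1$. Let $\pi$ denote the product weight of the pair. By Jensen's inequality,
\[
\E\sup_{\rm pairs}\{G_k+8\varepsilon_k\ln\pi\}\le8\varepsilon_k\ln\sum_{\rm pairs}\pi\,\E e^{G_k/(8\varepsilon_k)}\le0.
\]
Hence $6+8\sum_k\varepsilon_k(I_k+I_{k-1})$ is a complexity. This proves (b). It also proves (a), since $k_T\le C\Lambda$. \done

\section*{Appendix C}

\textit{Proof of Lemma~\ref{le:lewis}.}
Minimize $\E_q\|Pw\|+\delta\operatorname{tr}P-\ln\det P$ over $P\succ0$. This function is differentiable and tends to infinity at the boundary and at infinity. At a minimizer, the matrix $Q=\E_q[ww^{\rm T}/\|Pw\|]$ satisfies $\frac12(PQ+QP)=P^{-1}-\delta I$. In an eigenbasis of $S=P^{-1}$, this says that $Q=S^2-\delta S$.

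Since $Q\succeq0$, we have $S\succeq\delta I$. Moreover $\E_q\|Pw\|=\operatorname{tr}(PQP)\le m$. If $h$ is a unit eigenvector of $S$ with eigenvalue $s$, then $\|Pw\|\ge|\ip hw|/s$. Thus $s^2-\delta s\le s\,\E_q|\ip hw|\le2s$, and $s\le3$. \done

\textit{Proof of Lemma~\ref{le:round}.}
We omit $t$ and use throughout the bounds
\begin{equation}\label{basic}
|o|\le\theta,\quad\theta\|A^{-1}\|\le L,\quad\|A^{-1}\|\le1/\delta,\quad\|A\|\le4,\quad\|w\|\le2,\quad\nu\le\|S^{-1}w\|.
\end{equation}

\emph{Step 1: reduction to a directional derivative.}
Extend $f$ to a convex $1$-Lipschitz function on $\mathbb{R}^m$. Almost surely $g=\nabla f(x)$ exists, and it is independent of $(\theta,Z,Z')$. The average of $f$ over balls of radius $r\delta/2$ has a $2m/(r\delta)$-Lipschitz gradient, by the surface formula for this gradient \cite{FKM}. The remainder
\[
(f(x+\mu e)-f(x))/\mu-\ip ge
\]
is nonnegative by convexity. Its mean over $\zeta$ is the corresponding remainder of the averaged function, and so is at most $\mu m/(r\delta)\le\delta^2$. Therefore $\E_\zeta|D-\ip ge|\le2\delta^2$.

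The function $\psi$ is $1$-Lipschitz. By (\ref{basic}), replacing $o$ by $\psi(\ip g{AZ})$ thus changes each $Y_i(v)$ by at most $Cm\delta$ in mean absolute value. The truncation after (\ref{scores}) occurs with probability at most $2e^{-L^2/2}=2\delta^2$, and $|Y_i|\le3L(\|Z\|+\|Z'\|)$. By Cauchy--Schwarz, removing it changes $Y_i(v)$ by at most $CL\sqrt m\,\delta$ in the same sense.

Both errors are allowed in (\ref{truth}) and (\ref{bulk}). In Steps 2--6 we therefore fix $\zeta$, take $o=\psi(\ip g{AZ})$, and drop the truncation. If $g=0$, all scores vanish and $x$ minimizes $f$, so assume $g\ne0$.

\emph{Step 2: a fixed threshold.}
Fix $\theta$ and $v\ne\bar x$, and let $\E$ average over $Z,Z'$. Put
\[
z=\ip gw,\qquad a=\|Sg\|,\qquad s=\|Ag\|,\qquad\rho=z/(s\nu)\in[-1,1].
\]
There are independent standard normal variables $N,N'$ with $o=\psi(sN)$ and $\eta=\nu(\rho N+\sqrt{1-\rho^2}N')$. Let $\alpha_\theta=\Prob(\theta<s|N|<2\theta)$. Gaussian integration by parts gives
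\[
\E|oN|=\E[oN]=\alpha_\theta s\le\theta,\qquad\E[o\eta]=\alpha_\theta z.
\]
Put $Q_\theta=\E|o\eta|-\E|o\eta'|$ and $\chi_\theta=\E|o|+\alpha_\theta s\le2\theta$. Since $|\eta|\le\nu(|\rho N|+|N'|)$,
\begin{equation}\label{upperQ}
Q_\theta\le\alpha_\theta|z|,\qquad\E\sum_i|Y_i|\le2\chi_\theta\nu.
\end{equation}

For a lower bound on $Q_\theta$, define for $y\ge0$
\[
\varphi_\rho(y)=\E\big|\rho y+\sqrt{1-\rho^2}N'\big|,\qquad\varphi(y)=\E(y-|N'|)_+.
\]
Then $Q_\theta=\nu\operatorname{Cov}(|o|,\varphi_\rho(|N|))$. The distribution function of $|N'|$ is concave on $[0,\infty)$, so
\[
\varphi_\rho'(y)=|\rho|\,\Prob\big(\sqrt{1-\rho^2}|N'|\le|\rho|y\big)\ge\rho^2\,\Prob(|N'|\le y)=\rho^2\varphi'(y).
\]
Thus $|o|$ and $(\varphi_\rho-\rho^2\varphi)(|N|)$ are both nondecreasing in $|N|$, and their covariance is nonnegative. It follows that
\begin{equation}\label{lowerQ}
Q_\theta\ge\nu\rho^2\operatorname{Cov}(|o|,\varphi(|N|))\ge0.
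\end{equation}

Finally, $\E|o(\eta-[\eta]_{L\nu})|\le\theta\nu\,\E(|N|-L)_+\le2\delta^2$. With $\varpi=1-b[\tilde z/(\kappa\theta\nu)]_1\in[\frac12,\frac32]$, which does not depend on $Z$ or $Z'$, we obtain
\begin{equation}\label{mean}
\big|\E Y-\alpha_\theta\varpi z+\tfrac14Q_\theta\big|\le\delta^2.
\end{equation}

\emph{Step 3: summing over thresholds.}
Recall that $s^2=a^2+\theta^2\|g\|^2/L^2$. If $\theta\le La$, then $a\le s\le\sqrt2a$, and
\[
\alpha_\theta\le\min\{\theta/s,\,s^2/\theta^2\},\qquad\E|o|\le\min\{\theta,\,s^2/\theta\}.
\]
If $\theta>La$, then $s\le\sqrt2\theta/L$, so $\Prob(o\ne0)\le e^{-L^2/4}=\delta$. Summing geometric series gives
\begin{equation}\label{sums}
\sum_\theta\alpha_\theta\le C,\qquad\sum_\theta\chi_\theta\le C(a+\delta).
\end{equation}

If $a\ge\delta^2$, there is a \emph{critical} threshold in $\mathcal{T}$ with $\theta\le a<2\theta$. For it, $s/\theta\in[1,3]$. Both $\alpha_\theta$ and $\operatorname{Cov}(|o|,\varphi(|N|))/\theta$ are positive continuous functions of $s/\theta$. Hence, by (\ref{lowerQ}),
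\begin{equation}\label{critical}
\alpha_\theta\ge c,\qquad Q_\theta\ge c\,z^2/(\theta\nu)\qquad\text{at the critical threshold.}
\end{equation}

By (\ref{upperQ}) and (\ref{mean}), $\E Y\ge\alpha_\theta(z-\frac34|z|)-\delta^2$ for every $\theta$. Together with (\ref{sums}) and (\ref{critical}), this gives
\[
\sum_\theta\E Y\ge cz_+-Cz_--CJ\delta.
\]
The same bound holds if $a<\delta^2$, because then $\|g\|\le\delta$ and $|z|\le2\delta$. By convexity, $z\ge(f(x)-f^\star)-(f(v)-f^\star)-2\delta$. This proves (\ref{truth}).

\emph{Step 4: passing from $q$ to $q'$.}
By (\ref{mismatch}), for $K>0$, $X\in K\X$ and $\beta\in(0,1]$,
\begin{equation}\label{close}
|\E_{q'}X-\E_qX|\le\beta(\E_{q'}|X|+\E_q|X|)+KM/\beta.
\end{equation}
If $X\ge0$, the choice $\beta=1/3$ gives
\begin{equation}\label{double}
\E_{q'}X\le2\E_qX+5KM,\qquad\E_qX\le2\E_{q'}X+5KM.
\end{equation}
Apply (\ref{double}) to $\theta|\eta'|\in L\|Z'\|\X$ and average over $Z'$. Since $\E_q\nu\le m$, we get $\theta\,\E_{q'}\nu\le2\theta m+CL\sqrt mM$. With (\ref{sums}), $\chi_\theta\le2\theta$ and $\kappa\le1/m$, this yields
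\begin{equation}\label{noise}
\kappa\sum_\theta\chi_\theta\E_{q'}\nu\le C\kappa m(a+\delta)+CJLM.
\end{equation}

Next suppose $a\ge\delta$, and take the critical threshold. Then $|z|\le3\theta\nu$, and $\varphi(y)$ is within constant factors of $y^2$ on $[0,3]$. Thus $z^2/(\theta\nu)$ is within constant factors of
\[
\theta\nu\,\varphi\big(|z|/(\theta\nu)\big)=\E_{Z'}(|z|-\theta|\eta'|)_+.
\]
The function $(|z|-\theta|\eta'|)_+$ belongs to $(1+L\|Z'\|)\X$. Also, (\ref{lewis}) and (\ref{basic}) give
\[
\E_q[z^2/(\theta\nu)]\ge g^{\rm T}(S^2-\delta S)g/\theta\ge(a^2-\delta a)/\theta\ge a-\delta.
\]
Apply (\ref{double}), average over $Z'$, and use (\ref{critical}). The result is $\E_{q'}Q_\theta\ge c(a-\delta)-CL\sqrt mM$. Since every $Q_\theta$ is nonnegative and $\lambda\le1$,
\begin{equation}\label{gain}
\sum_\theta\E_{q'}Q_\theta\ge c\lambda(a-\delta)-C\lambda L\sqrt mM.
\end{equation}
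For $a<\delta$, inequality (\ref{gain}) is trivial.

\emph{Step 5: the linear term.}
Under tuning I we have $\varpi=1$. Moreover $\E_qz=0$, and Cauchy--Schwarz with (\ref{lewis}) gives $\E_q|z|\le a\sqrt m$. Use (\ref{close}) for $z\in\X$ with $\beta=\kappa\sqrt m$, and (\ref{double}) for $|z|$. We obtain
\begin{equation}\label{linI}
|\E_{q'}z|\le3\kappa ma+6\sqrt mM/c_0.
\end{equation}

Under tuning II, the gradient of the objective (\ref{recenter}) at $\tilde g$ is $\E_{q'}[\varpi w]$. The point $\theta g/s$ is feasible, so optimality gives
\[
\frac\theta s\,\E_{q'}[\varpi z]\le\E_{q'}[\varpi\tilde z]\le\E_{q'}\big[\tilde z-\tfrac12|\tilde z|+\tfrac12\kappa\theta\nu\big].
\]
The second inequality uses $x[x/y]_1\ge|x|-y$ for $y>0$. Now $\tilde z\in L\X$ and $\E_q\tilde z=0$. Hence (\ref{close}) with $\beta=1/6$, together with (\ref{double}), gives $\E_{q'}\tilde z\le\frac12\E_{q'}|\tilde z|+7LM$. Since $\alpha_\theta s\le\min\{\theta,\chi_\theta\}$,
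\begin{equation}\label{linII}
\alpha_\theta\E_{q'}[\varpi z]\le7LM+\kappa\chi_\theta\E_{q'}\nu.
\end{equation}

\emph{Step 6: the choice of $c_0$ and $C_0$.}
Combine (\ref{upperQ}), (\ref{mean}), (\ref{sums}), (\ref{noise}) and (\ref{gain}) with (\ref{linI}) or (\ref{linII}). As $\lambda\sqrt m\ge1$, both tunings give
\[
\sum_\theta\E_{q'}\E\Big[Y+\kappa\sum_i|Y_i|\Big]\le-c\lambda(a-\delta)+C\kappa m(a+\delta)+\frac C{c_0}J\lambda L\sqrt mM+CJ\delta,
\]
where $c$ and $C$ do not depend on $c_0$. Since $\kappa m=c_0\lambda$, a small $c_0$ makes the coefficient of $a$ nonpositive. Take $C_0\ge C/c_0$ and divide by $J$. This proves (\ref{bulk}).

\emph{Step 7: validity of the move.}
Return to the actual scores, with $\|Z\|,\|Z'\|\le\sqrt m+L$. All of them vanish at $\bar x$. By (\ref{basic}), $\theta\eta$ and $\theta\eta'$ are affine in $v$, with slopes at most $L(\sqrt m+L)$. Hence $Y_1,Y_2\in C\Lambda\sqrt m\,\X$.

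Write $Y_3=-(bo/\theta)\Psi(\theta\eta,\tilde z,\theta\nu)$, where $\Psi(p,x,y)=[p]_{Ly}[x/(\kappa y)]_1$. This function extends continuously by zero to $y=0$. Its Lipschitz constants in $p$, $x$ and $y$ are $1$, $L/\kappa$ and $2L$. Since $\|\tilde g\|\le L$ and $\theta\nu$ is $L$-Lipschitz, we have $Y_3\in K\X$ with
\[
K=\max\{L(\sqrt m+L),\ L^2/\kappa,\ 2L^2m\}\le C\Lambda/\kappa.
\]
Under tuning I, $Y_3=0$. In both tunings, a large $C_1$ therefore ensures that $Y_i/(\kappa\Theta)\in\X$ and $W\le\Theta$. \done

\section*{Appendix D}

\textit{Proof of Theorem~\ref{th:main}.}
For the analysis, let the aggregators also process the last $\tau$ rounds. Write $Y^t$ and $Y_i^t$ for the scores of round $t$. Inequality (\ref{agg}) for the fast aggregator, multiplied by $\Theta$, reads
\[
\sum_t(Y^t-W\beta_tX_t)(u_t)\le\sum_t\E_{q_t'}\Big[Y^t+\kappa\sum_i|Y_i^t|-W\beta_tX_t+W\beta_t^2|X_t|\Big]+40\Theta\Gamma(u).
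\]
The inequalities for the slow aggregators, added and multiplied by $W$, give
\[
\sum_tW\beta_tX_t(u_t)\le W\sum_t\E_{q_t}\big[\beta_tX_t+\beta_t^2|X_t|\big]+40\tau W\Gamma(u).
\]
Add the two displays. The terms $X_t(u_t)$ cancel, and the remaining terms in $X_t$ sum to $-WM_t$ by (\ref{mismatch}). Hence
\[
\sum_tY^t(u_t)\le\sum_t\Big(\E_{q_t'}\Big[Y^t+\kappa\sum_i|Y_i^t|\Big]-WM_t\Big)+40(\Theta+\tau W)\Gamma(u).
\]
Take expectations and apply Lemma~\ref{le:round}. Since $T\delta=1/4$,
\[
c\,\mathcal{R}_j(T)/n\le C\Delta(u)/n+CJLm+40J(\Theta+\tau W)\Gamma(u).
\]
The quantity $\Theta+\tau W$ is at most $C\Lambda\sqrt m(\tau+m)$ under tuning I, and at most $C\Lambda(\tau+m^3)$ under tuning II. As $J\le C\Lambda$ and $\Gamma\ge1$, the theorem follows. \done

\section*{Appendix E}

\textit{Proof of Theorem~\ref{th:low}(a).}
Let $\mathcal{G}_t$ be the cycle $1\to2\to\dots\to n\to1$ when $B$ divides $t$, and let it have no edges otherwise. Divide the horizon into $l$ phases of length $B\lceil n/2\rceil$. Fix a unit vector $h$. In each phase let $u_t$ equal $h$ or $-h$, according to an independent fair coin. Put $f_{i,t}(x)=\|x-u_t\|$ for $i\le\lfloor n/2\rfloor$, and $f_{i,t}=0$ otherwise.

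The nodes with nonzero costs are at distance at least $\lceil n/2\rceil$ from node $n$. Only $\lceil n/2\rceil-1$ exchanges occur within a phase before its last decision. The decisions of node $n$ in a phase are therefore independent of that phase's coin. Its expected regret is at least $\lfloor n/2\rfloor T\ge l\,n^2B/6$. The learner of Example~I has $1+\Phi\le3l$ on these $2^l$ trajectories. \done

\textit{Proof of Theorem~\ref{th:low}(b).}
Let $T=\lfloor c_1m^3\rfloor$ for a small absolute constant $c_1\le1/400$. Draw a list $\U$ of $\lceil e^m\rceil$ trajectories, with all entries independent and uniform on the unit sphere. We use the fact that a spherical cap $\{v:\ip hv\ge y\}$, with $\|h\|=1$ and $y>0$, has measure at most $e^{-my^2/2}$ \cite{Ball}. Its measure is also at most $1/2$, and therefore at most $e^{-y\sqrt m/2}$. Throughout, $m$ is large.

\emph{Step 1: with probability $1-o(1)$, some reference learner has $\Phi\le7\sqrt m$ on $\U$.}
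Consider systems of constraints $\ip{h_t}{u_t}\ge b_t$, imposed in the rounds with $b_t>0$. Here $h_t$ lies in a $1/T$-net of the sphere, $b_t\in\{0,1/T,\dots,1\}$, and $\sum_tb_t\ge4\sqrt m$. There are at most $e^{m^5}$ systems. A random trajectory satisfies a given one with probability at most $e^{-2m}$. The probability that $m^5$ members of $\U$ satisfy it is thus at most $(\lceil e^m\rceil e^{-2m})^{m^5}\le e^{-2m^5}$. With probability $1-o(1)$, every system has fewer than $m^5$ solutions in $\U$.

The reference learner plays $0$ until its cumulative regret reaches $6\sqrt m$. If its regret in round $t$ is $y_t>0$, a subgradient at $0$ gives a unit vector $h$ with $\ip h{u_t}\ge y_t$ for every minimizer $u_t$. Rounding gives a constraint of the above form with $b_t\ge y_t-2/T$. Hence fewer than $m^5$ members of $\U$ survive this stage. The learner then follows Example~I on the survivors. Its total regret is at most $6\sqrt m+1+10\ln m\le7\sqrt m$.

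\emph{Step 2: few trajectories align with given subspaces.}
For three-dimensional subspaces $E_1,\dots,E_T$, let $\rho_t$ be the length of the projection of $u_t$ on $E_t$. Call $u$ \emph{exposed} if $\max_t\rho_t>1/2$ or $\sum_t\rho_t^4>m/400$. We claim that, with probability $1-o(1)$, every sequence of subspaces exposes at most a fraction $e^{-m/50}$ of $\U$.

Fix the subspaces and consider one random trajectory. The cap bound gives
\[
\Prob(\max_t\rho_t>0.4)\le6Te^{-0.16m/6}\le e^{-m/40}.
\]
Also $\E\rho_t^4=15/(m(m+2))$. For small $c_1$, Chernoff's bound gives
\[
\Prob\Big(\sum_t\rho_t^4>m/800\Big)\le(12000\,e\,c_1)^{m/800}\le e^{-m/40}.
\]
By Hoeffding's inequality, the fraction of $\U$ in one of these two events exceeds $3e^{-m/40}$ with probability at most $\exp(-e^{m/2})$. Take a union bound over sequences from a $1/T$-net of orthonormal triples; there are at most $(CT)^{3mT}$ of them. Passing to the net changes each $\rho_t$ by $\mathcal{O}(1/T)$ and $\sum_t\rho_t^4$ by $\mathcal{O}(1)$. This proves the claim. Fix $\U$ with the properties of both steps.

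\emph{Step 3: the costs.}
Draw $u$ uniformly from $\U$, and draw independent standard Gaussian vectors $\xi_t$. Put
\[
g_t=-\frac{u_t}m+\frac{(I-u_tu_t^{\rm T})\xi_t}{\sqrt m},\qquad f_{1,t}(x)=\frac12\Big(\ip{g_t}x+\frac1m\Big)_+.
\]
If $n=2$, put $f_{2,t}=0$. Since $\ip{g_t}{u_t}=-1/m$, we have $\Delta(u)=0$. Take $j=1$ and any admissible graph sequence.

Fix the random choices of the algorithm. Let $E_t$ be a three-dimensional subspace containing the decision and the two query points of node $1$. The values returned are functions of the projection of $\sqrt m\,g_t$ on $E_t$, which we regard as the observation. Given $u$ and the past, its law is $N(-p/\sqrt m,\,I-pp^{\rm T})$, where $p$ is the projection of $u_t$ and $\|p\|=\rho_t$. If $\rho_t\le1/2$, its relative entropy with respect to $N(0,I)$ is
\[
\tfrac12\big(\rho_t^2/m-\rho_t^2-\ln(1-\rho_t^2)\big)\le\rho_t^4+1/m^2.
\]

Let $\sigma$ be the first $t$ with $\rho_t>1/2$ or $\sum_{s\le t}\rho_s^4>m/400$, and let $\sigma=T+1$ if there is none. The event $\{\sigma=t\}$ is determined by $u$ and the observations before round $t$. Let $\Prob_0$ be the law under which the observations are standard Gaussian and independent of $u$. By Step~2, $\Prob_0(\sigma\le T)\le e^{-m/50}$.

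Consider the joint law of $u$ and the observations before $\sigma$. By the chain rule, its relative entropy with respect to $\Prob_0$ is at most $m/400+T/m^2\le m/200$. Data processing gives
\[
\Prob(\sigma\le T)\cdot\frac m{50}\le\frac m{200}+\ln2,
\]
so $\Prob(\sigma\le T)\le1/2$.

Given $u$ and the past, Jensen's inequality shows that the expected regret in a round $t<\sigma$ is at least $(1-\ip{u_t}{x_{1,t}})/(2m)\ge1/(4m)$. The expected total regret is thus at least $T/(8m)$. This remains true after averaging over the random choices of the algorithm.

The event $\max_t\|g_t\|>2$ has probability at most $Te^{-cm}$. By Cauchy--Schwarz, it contributes $o(1)$ to the expectation. Outside it, all costs are $1$-Lipschitz. Hence some fixed admissible cost sequence gives $\mathcal{R}_1(T)\ge T/(9m)\ge cm^2$, while $\Phi(u)\le7\sqrt m$. \done

\end{document}
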